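# THE THRESHOLD FOR UNIVERSALITY OF A RANDOM NET WITH FEW ADJUSTABLE NEURONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The study of random nets began with the hope that a machine wired without a plan could be taught to do the work of a designed one. Turing [18] suggested that a large random machine with modifiable connections could be organized into a universal computer. The perceptron put the same hope to work on pattern recognition.

Horibe [7] asked what the random part of such a machine contributes. He considered layers of randomly connected two-input AND-neurons and OR-neurons. He took the two kinds in equal numbers so that the fraction of stimulated neurons would be maintained, and he rejected majority neurons because that fraction runs to 0 or 1. His aim was to make the outputs independent, so that single-neuron frequencies would give the Bayes decision. His independence lemma concerns a fixed number of outputs, however, while the decision uses all of them. What such a net can be taught was left unsettled.

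We answer this question when a little adjustment is allowed inside the net. The net has $L$ layers of $N$ neurons, and its wiring is never changed. A fraction $\varepsilon$ of the neurons can be switched between AND and OR. The others have fixed random gates of bounded fan-in. We assume that the neurons are noiseless, that the pattern occupies a small part of the input layer, and that the adjustable neurons can hold the stimulated fraction at its input value (condition (1) below).

For unate gates, a class containing all threshold neurons, we define a number $\mu$ by an explicit recursion in two variables and prove the following alternative, with probability tending to one.

* If $\mu<1$, then after $O(\log N)$ layers no neuron depends on the pattern, however the adjustable neurons are set.
* If $\mu>1$ and $L$ is at most polynomial in $N$, then one and the same net can be set to compute **every** layered AND/OR circuit of width $cN$ and depth $cL/\log N$. Given the circuit, the setting is found in randomized polynomial time.

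So, apart from the borderline $\mu=1$, such a net either cannot transmit one bit or is a universal circuit. The factor $\log N$ cannot be improved in general, even with designed wiring. The precise theorem is in Section 9. It has three consequences.

1. Let the fixed gates be unate and maintain the stimulated fraction, and let $\lambda$ be their mean sensitivity. An arbitrarily small $\varepsilon>0$ gives universality if and only if $\lambda\ge1$. This includes majority neurons.
2. If fractions $\alpha$ and $\beta$ of all neurons are fixed AND and fixed OR, and the rest are adjustable, the threshold is exactly $\varepsilon=|\alpha-\beta|$.
3. In the universal case, one random net of $O(2^n)$ neurons realizes all dichotomies of $n$-bit patterns, presented together with their negations. This order is optimal. Horibe's decision method then attains the Bayes error for any two categories.

The cases $\lambda<1$, $\lambda=1$ and $\lambda>1$ are the ordered, critical and chaotic phases of random automata [3], [11]. Computation is often associated with the critical phase [2], [8]. For unate gates and our notion of teaching, the whole chaotic phase is universal too. The idea of steering chaos by small interventions is due to Ott, Grebogi and Yorke [15]. Luque and Solé [10] made chaotic Boolean nets periodic by clamping a fraction of the nodes.

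Universal circuits with optimal logarithmic overhead were designed by Valiant [19]. For random real-valued networks, universality has been obtained by pruning weights [13], by tuning normalization parameters [5], and by tuning biases [20]. These methods may act on every hidden neuron. In [5], for example, the adjustments are real numbers, and the sparse construction is larger than its target by about the square root of the width. Randomly wired two-input nets with all gates trainable are used in practice as logic gate networks [16]. Our case $\varepsilon=1$ applies to them. We know of no earlier threshold for universality in terms of the adjustable fraction, and of no earlier proof that an arbitrarily small fraction gives the optimal order of size.

Two devices come from [7]: constant regions in the input layer, and "proper" neurons, which copy one input because the other is constant. The three-valued evaluation in Section 3 is related to forcing in [11]. Section 8 adapts the expander routing of [4] and the reservation idea of [1]. The main new step is in Sections 3, 5 and 6, where a signal is multiplied among fixed neurons while all its other effects are extinguished.

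## 2. The net and the problem.

Fix $k\ge2$, a probability law $\pi$ on gates $g:\{0,1\}^k\to\{0,1\}$, and numbers $0<\varepsilon\le1$, $0<\rho<1$ and $0<\tau<1-\rho$.

The layers $\mathcal L_0,\dots,\mathcal L_L$ have $N$ points each. In $\mathcal L_0$ there are $\lfloor\rho N\rfloor$ points constantly equal to 1 and $\lfloor\tau N\rfloor$ *sensory* points. The remaining points are constantly 0.

The neurons of the other layers are drawn independently. With probability $\varepsilon$ a neuron is *adjustable* and has two input lines. Otherwise it is *fixed*, has $k$ input lines, and has a gate drawn from $\pi$. Each line comes from an independent uniform point of the preceding layer, called a *parent*. A *setting* assigns AND or OR to each adjustable neuron. It may depend on the whole net, but not on the pattern.

A line of a gate is *pivotal* at given values of the other lines if changing it changes the output. For $g$ drawn from $\pi$ and independent Bernoulli($\rho$) inputs, let $u(\rho)$ be the probability of output 1, and let $\lambda$ be the mean number of pivotal lines. We assume

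$$(1)\qquad (1-\varepsilon)\,|u(\rho)-\rho|<\varepsilon\rho(1-\rho).$$

This holds for every $\varepsilon$ when $u(\rho)=\rho$. It says that some $\sigma\in(0,1)$ satisfies

$$(2)\qquad (1-\varepsilon)u(\rho)+\varepsilon\{\rho^2+2\sigma\rho(1-\rho)\}=\rho .$$

Thus choosing OR with probability $\sigma$ maintains the stimulated fraction in the mean.

A gate is *unate* if it is nondecreasing or nonincreasing in each variable. Threshold neurons with weights of either sign are unate. We call $\pi$ unate if all its gates are.

A *$(w,d)$-circuit* has $w$ inputs and $d$ layers of $w$ gates. Each gate is the AND or OR of two freely chosen, possibly equal, values of the preceding layer. Negations are accommodated in the usual way, by carrying each bit with its complement. We study two opposite properties.

(a) The net is *forgetful* if, under every setting, the state of $\mathcal L_L$ does not depend on the sensory points.

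(b) The net is *$(w,d)$-universal* if it has $w$ sensory points and $w$ neurons of $\mathcal L_L$, called terminals, with the following property. For every $(w,d)$-circuit there is a setting under which, for every pattern on the input terminals, the output terminals emit the outputs of the circuit. The other sensory points are held at 0, and the other neurons of $\mathcal L_L$ must emit constants.

The terminals do not depend on the circuit. By padding, (b) implies the same property for smaller $w$ and $d$.

Constants never depend on $N$ or $L$, and $N$ is always large. "With overwhelming probability" means with probability at least $1-e^{-cN}$ for some constant $c>0$. We use the standard exponential bounds for binomial and hypergeometric variables [6], and the bounded differences inequalities for independent variables and for uniform permutations [14].

## 3. Ranges and two branching numbers.

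A *range* is one of the sets $\{0\}$, $\{1\}$ and $*=\{0,1\}$. Suppose the lines of a neuron carry ranges $U_1,U_2,\dots$. The range of a fixed neuron is $g(U_1\times\dots\times U_k)$. The range of an adjustable neuron is $U_1\cup U_2$, the set of values obtainable by AND or OR.

Line $i$ of a fixed neuron is *passable* if it is pivotal at some point of $\prod_{j\ne i}U_j$. It is *forced* if it is pivotal at every such point. Both lines of an adjustable neuron are passable and not forced.

Let $q=(q^0,q^1,q^*)$ be a law on ranges, and give the lines of a random neuron independent ranges with this law. Write $\Phi(q)$ for the law of its range, $\mu(q)$ for its mean number of passable lines, and $\nu(q)$ for its mean number of forced lines. These are polynomials in $q$. Write $q\preceq r$ if $q^0\le r^0$ and $q^1\le r^1$.

**LEMMA 1.** *If $q\preceq r$ and $e=q^*-r^*$, then*

$$\Phi(q)\preceq\Phi(r),\qquad \nu(q)\le\nu(r),\qquad \mu(r)\le\mu(q)\le\mu(r)+k^2e,$$

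$$\Phi(q)^*-\Phi(r)^*\le\mu(q)\,e .$$

*Proof.* Independently for each line, couple ranges $U_i\supset U_i'$ with laws $q$ and $r$, so that they differ with probability $e$. Enlarging the input ranges enlarges the output range and the set of passable lines, and shrinks the set of forced lines. The status of a line changes with probability at most $ke$. This gives the first three assertions.

The output ranges can differ only if some line with $U_i\ne U_i'$ is passable for the larger ranges. For otherwise any input in the larger product can be moved into the smaller one, a coordinate at a time, without changing the output. The two conditions on line $i$ are independent, and the last assertion follows. ∎

Put

$$q_0=(1-\rho,\rho,0),\qquad q_{t+1}=\Phi(q_t).$$

By (2) we have $q_1\preceq q_0$. Lemma 1 shows that $q_t$ decreases to a fixed point $q_\infty$. Hence $\mu_t=\mu(q_t)$ increases and $\nu_t=\nu(q_t)$ decreases. Their limits are the two *branching numbers*

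$$(3)\qquad \mu=\mu(q_\infty)\ge(1-\varepsilon)\lambda+2\varepsilon,\qquad \nu=\nu(q_\infty)\le(1-\varepsilon)\lambda .$$

The number $\mu$ measures how fast a signal can be made to spread, and $\nu$ how fast it spreads when we try to stop it. The next lemma holds however large $\lambda$ and however small $\varepsilon$ may be.

**LEMMA 2.** *If $\pi$ is unate, then $\nu<1$.*

*Proof.* Give the lines of a fixed neuron ranges with law $q_\infty$. Let $E_i$ be the event that $U_i=*$ and line $i$ is forced. On $E_i$, unateness shows that $g$ equals $x_i$ throughout $\prod_jU_j$, or equals $1-x_i$ throughout. So the output range is $*$, and no other line with range $*$ is forced. The events $E_i$ are therefore disjoint.

An adjustable neuron has range $*$ with probability $1-(q_\infty^0)^2-(q_\infty^1)^2\ge2\rho(1-\rho)$. Consequently

$$q_\infty^*\ge\nu\,q_\infty^*+2\varepsilon\rho(1-\rho),$$

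which requires $\nu<1$. ∎

## 4. Loss of the pattern.

**LEMMA 3.** *If $\mu<1$, there are $\tau_0,c>0$ such that, for $\tau\le\tau_0$ and $L\ge c^{-1}\log N$, the net is forgetful with probability at least $1-1/N$.*

*Proof.* Give the sensory points range $*$ and the constant points their own values. Compute ranges through the net by the rules of Section 3. Under every setting and every pattern, each value lies in its range.

Mark the sensory points. Mark a neuron if it has a passable line from a marked parent. Under any setting, an unmarked neuron does not depend on the pattern. Indeed, by induction its inputs under two patterns differ only on lines from marked parents. None of these is passable, so they can be changed one at a time without effect.

For a law $q$, let $\tilde q$ be the law with $\tilde q^i=\min(q^i,q^i_\infty)$ for $i=0,1$, and put $e(q)=\tilde q^*-q_\infty^*$. Since $\tilde q\preceq q$ and $\tilde q\preceq q_\infty$, Lemma 1 gives

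$$\mu(q)\le\mu+k^2e(q),\qquad e(\Phi(q))\le(\mu+k^2e(q))\,e(q).$$

Choose $e_0>0$ with $\mu'=\mu+k^2e_0<1$, and let $\tau_0=e_0/2$.

Let $\hat q_t$ be the empirical law of the ranges in $\mathcal L_t$. Then $e(\hat q_0)\le\tau+1/N\le e_0$. Given the net up to $\mathcal L_t$, the ranges in $\mathcal L_{t+1}$ are independent with law $\Phi(\hat q_t)$. So $e(\hat q_t)\le e_0$ implies $e(\hat q_{t+1})\le e_0$ with overwhelming probability.

While this bound holds, the mean number of marks is multiplied at each layer by at most $\mu(\hat q_t)\le\mu'$, because the parents of a neuron are independent. Hence $\mathcal L_t$ contains a mark with probability at most $N\mu'^{\,t}+te^{-c'N}$. This is below $1/N$ at some $t=O(\log N)$. Once a layer has no marks, neither has any later layer. ∎

## 5. Multiplication of one signal.

In Sections 5–8 we assume $\nu<1<\mu$.

We first work on the random tree which describes the descendants of one point $x$ through $R$ layers, together with their ancestors. The root $x$ is at level 0. The root and each descendant below level $R$ have independent Poisson families of children. The intensity is $(1-\varepsilon)\pi(g)$ for each gate $g$ and each of its lines, and $\varepsilon$ for each line of an adjustable neuron.

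The other parents of a child are its *side parents*. Each has an independent tree of random neurons as its ancestry, with independent Bernoulli($\rho$) constants at level 0. The range of a side parent at level $t$ has law $q_t$. Since the branches are disjoint, any choice of values from the ranges of all the side parents is produced by some setting of their trees.

For each passable line, fix by a definite rule a choice of side values which makes the child copy or negate the line. Call the line *positive* or *negative* accordingly. For an adjustable child we use OR with side value 0, or AND with side value 1, so its lines are positive.

A path $x=v_0,v_1,\dots,v_R$ is *clean* if the following hold.

(i) Its first $R-1$ lines are passable, and an even number of them are negative.

(ii) The neuron $v_R$ is adjustable, and 0 is in the range of its side parent.

(iii) No $v_t$ with $t<R$ is joined to level $R$ by a directed path of forced lines.

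Let $\xi$ be the number of clean paths. Their end points are called *switches*.

**LEMMA 4.** *We have $E\xi\to\infty$ as $R\to\infty$. If $\xi\ge1$, the adjustable neurons other than the switches can be set so that each switch has one parent equal to $x$ and one equal to 0, while every other descendant at level $R$ is constant.*

*Proof.* Let $\omega_t$ be the mean number of positive lines minus the mean number of negative lines leaving a vertex at level $t$. Then $|\omega_t|\le\mu_t\le k$ and $\omega_t\ge4\varepsilon-\mu_t$. The mean number of paths of length $R-1$ satisfying (i) is

$$\tfrac12\Big(\prod_{t<R-1}\mu_t+\prod_{t<R-1}\omega_t\Big).$$

If the second product is negative, one of its factors has absolute value at most $\mu_t-4\varepsilon$. So in every case this mean is at least $(\varepsilon/k)\prod_{t<R-1}\mu_t$. The intensity of last steps satisfying (ii) is at least $2\varepsilon(1-\rho)$.

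Let $\theta_t$ be the probability that a vertex at level $t$ has a forced path to level $R$. The last line of a path satisfying (ii) is not forced, so (iii) concerns only the branches leaving the path. By the Mecke formula for Poisson processes [9], the remaining children of the vertices of a distinguished path form fresh independent families. Therefore

$$E\xi\ge\frac{2\varepsilon^2(1-\rho)}{k}\prod_{t<R-1}\mu_t\,\prod_{t<R}(1-\theta_t).$$

A vertex is childless with probability at least $e^{-k}$, so $\theta_t\le1-e^{-k}$. Also $\theta_t\le\nu_t\cdots\nu_{R-1}$. Since $\nu_t\to\nu<1$, the sum of the $\theta_t$ is bounded uniformly in $R$. The last product is thus bounded away from zero. Since $\mu_t\to\mu>1$, we get $E\xi\to\infty$.

Call a vertex *active* if it lies on a clean path below level $R$, or is reached from such a vertex by forced lines. By (iii), no active vertex is at level $R$. Along the clean paths use the choices fixed above, and give each switch the side value 0. By (i), the active parent of a switch then equals $x$.

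Consider a child of an active vertex which is neither active nor a switch. Its line is not forced. If the child is fixed, choose side values at which the line is not pivotal. If it is adjustable, use AND with side value 0 or OR with side value 1. The child is then constant, and so are its descendants. All these choices concern disjoint side trees and are compatible. ∎

A switch emits 0 when set to AND and the value of $x$ when set to OR. When $x=0$, its setting has no effect.

## 6. Multiplication of many signals.

A *block* consists of a bounded number of consecutive layers above a bottom layer. Suppose the bottom layer has a given *rest state* $b$ with exactly $\lfloor\rho N\rfloor$ ones, determined independently of the block. The values produced from $b$ are called rest values.

We first show how to restore the exact number of ones. Give each adjustable neuron a default setting, OR with probability $\sigma$, independently. Put $\kappa=\varepsilon\rho(1-\rho)\min(\sigma,1-\sigma)$.

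**LEMMA 5.** *With overwhelming probability, under the defaults, the number of ones in the top layer is within $\kappa N/4$ of $\lfloor\rho N\rfloor$. Moreover, among its adjustable neurons with unequal parent values, at least $\kappa N$ are set to AND and at least $\kappa N$ to OR.*

*Proof.* Given a layer, the next layer has independent values. Their mean is a polynomial in the present fraction of ones, and by (2) this polynomial fixes $\rho$. Apply the binomial bound at each of the boundedly many layers. At fraction $\rho$ the two classes have probabilities $2\varepsilon\rho(1-\rho)(1-\sigma)$ and $2\varepsilon\rho(1-\rho)\sigma$, each at least $2\kappa$. ∎

Suppose we then alter some settings, and set aside at most $\kappa N/4$ top neurons, including all altered ones and all descendants of altered neurons. By reversing the settings of some remaining neurons of the two classes, we can make the number of rest ones exactly $\lfloor\rho N\rfloor$. We call this *regulation*.

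**LEMMA 6.** *There are constants $R,B,\eta>0$ such that the following holds for each fixed $\delta>0$, in a block of $R$ or $R+1$ layers. Let $S$ be a given set of zeros of $b$ with $\delta N\le|S|\le\eta N$. With overwhelming probability we can find disjoint sets $\mathrm{Ch}(x)$, $x\in S$, of adjustable top neurons, and a setting of all other adjustable neurons, such that:*

(A) *$|\mathrm{Ch}(x)|\le B$ and $\sum_{x\in S}|\mathrm{Ch}(x)|\ge4|S|$.*

(B) *The top layer has exactly $\lfloor\rho N\rfloor$ rest ones.*

(C) *Suppose the bottom layer differs from $b$ only at points $x\in S$ with $\mathrm{Ch}(x)\ne\emptyset$. Then each $z\in\mathrm{Ch}(x)$ emits 0 if set to AND and the value of $x$ if set to OR. All other top neurons emit their rest values.*

*The vector $(|\mathrm{Ch}(x)|)_{x\in S}$ is exchangeable.*

*Proof.* By Lemma 4 choose $R$ so that $E\xi\ge7$ for both lengths. We treat length $R$. The constants can be taken to serve both.

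Regard the block as an undirected multigraph. Call $x\in S$ *good* if its ball of radius $4R$ is a tree, contains no other point of $S$, and has only vertices of degree at most $\Delta$ in the block. The descendants of $x$ and all their ancestors lie within distance $2R$. For good $x$, let $\mathrm{Ch}(x)$ be its set of switches, with ranges computed from $b$. For other $x$, let it be empty. Put $B=\Delta^R$. Exchangeability follows because the law of the block is invariant under permutations of $S$.

Explore the neighbourhood of a given $x$ to a fixed radius. The numbers of lines of each kind leaving a vertex converge to independent Poisson variables. A new line meets a given previously seen vertex with probability $O(1/N)$. The bottom points reached, other than $x$, form a uniform sample without replacement. So the neighbourhood converges in total variation, uniformly in $b$ and $x$, to a finite random tree containing the tree of Section 5.

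Choose $\Delta\ge2$ so large that the degree restriction reduces the limiting value of $E\xi$ by at most 1. Under this restriction the ball has at most $\Delta^{4R+1}$ vertices. Excluding other points of $S$ therefore costs at most $B\Delta^{4R+1}\eta+o(1)$ in the mean. For small $\eta$ we obtain $E|\mathrm{Ch}(x)|\ge5$.

Now change the type and lines of one neuron. The term $|\mathrm{Ch}(x)|$ can change only if, before or after the change, $x$ is good and its ball contains that neuron or one of its old or new parents. A vertex lies in the balls of at most $\Delta^{4R+1}$ good points. So the sum in (A) changes by a bounded amount, and the bounded differences inequality gives (A).

The balls of radius $2R$ about good points are disjoint. In each one with $\mathrm{Ch}(x)\ne\emptyset$, use the setting of Lemma 4. Use the defaults elsewhere. This gives (C).

Finally, set aside the top neurons within distance $3R$ of good points. There are at most $\Delta^{3R+1}\eta N\le\kappa N/4$ of them, if $\eta$ is small. Regulation gives (B). It changes only top neurons which do not descend from good points, so (C) is preserved. ∎

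We call such a block a *cell*. It is important that $B$ and $\eta$ do not depend on $\delta$.

## 7. Stages and their expansion.

We now assemble cells into a switching network. Put

$$r_i=(1-2^{-i-1})\max\{2/B,\ 1-B^22^{-i-2}\},\qquad p=\prod_{i\ge0}r_i>0 .$$

Let $Q=2^l$ be a constant, to be chosen in Lemma 8.

In a block of $l$ layers, a *selector* is a top neuron together with its ancestors, subject to three conditions. They form a complete binary tree whose non-leaf vertices are adjustable. Its $Q$ leaves have rest value 0. Every vertex except the root has exactly one outgoing line.

Distinct selectors are disjoint. A given top neuron is the root of one with probability at least $\varepsilon^{Q-1}(1-\rho)^Qe^{-2kQ}-o(1)$. Changing one neuron changes their number by a bounded amount. So with overwhelming probability there are at least $c_QN$ selectors, for some $c_Q>0$.

Choose $K=2^I$, with $I\ge1$, so that $\eta/K\le\min(c_Q,\tau)$. Put

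$$M'=\lfloor\eta N/K\rfloor,\qquad M=\lceil pM'\rceil .$$

A *stage* consists of $I$ cells followed by a block of $l$ layers. It begins with $M'$ rest zeros, called *candidates*. In the first stage these are sensory points.

At first each candidate is a family of size one. Suppose that after $i$ cells we have $m_i$ disjoint families of size $2^i$, where $m_0=M'$ and $m_{i+1}=\lceil r_im_i\rceil$. Their union $S$ satisfies $pM'\le|S|\le\eta N$, so Lemma 6 applies to the next cell.

Condition on the multiset of the numbers $|\mathrm{Ch}(y)|$, and assume (A). By exchangeability, the number $Y$ of switches belonging to one family is the sum of a sample of size $2^i$ without replacement. Hence

$$EY\ge4\cdot2^i,\qquad Y\le B2^i,\qquad \operatorname{Var}Y\le B^22^i .$$

The upper bound on $Y$ and Chebyshev's inequality give

$$P(Y\ge2^{i+1})\ge\max\{2/B,\ 1-B^22^{-i-2}\}.$$

A transposition affects at most two families. So with overwhelming probability at least $m_{i+1}$ families have $2^{i+1}$ or more switches. Keep $m_{i+1}$ of them, and take exactly $2^{i+1}$ switches of each as its next generation.

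After $I$ cells keep $M$ families. In stage $j$, let $V_j$ be the set of their original candidates. The $K$ final members of the family of $x\in V_j$ are the *ports* of $x$.

In the remaining $l$ layers use the defaults and regulate. This does not touch the selectors, whose rest values are all 0. Take the roots of the first $M'$ selectors, in the order of the top layer, as the next candidates. After the last stage $J-1$, let $V_J$ be the first $M$ candidates.

Define a bipartite multigraph $H_j$ between $V_j$ and $V_{j+1}$. It has one edge $xy$ for each port of $x$ which is a leaf of the selector of $y$.

**LEMMA 7.** *If $J$ is at most polynomial in $N$, all $J$ stages are constructed with overwhelming probability, and they have the following properties.*

(A) *Choose zero, one or two edges of $H_j$ at each $y\in V_{j+1}$. The stage can be set so that, whenever its bottom layer is at rest outside $V_j$, its top layer is at rest outside $V_{j+1}$, and $y$ emits respectively 0, the value of its chosen neighbour, or a prescribed one of the AND and OR of its two chosen neighbours.*

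(B) *Given the rest of the construction, the selector leaves may be regarded as placed by a uniform injection into the rest zeros of the port layer, independently for different stages.*

*Proof.* Each block is independent of the construction below it, so the first assertion is a union bound.

For (A), set to OR the switches on the chains leading to the chosen ports, and set all other switches to AND. By Lemma 6 (C), the port layer is at rest except at the chosen ports, which carry the values of their candidates. These ports have no outgoing lines except into their selectors. Set the neurons of these selectors to OR, except that, when an AND is prescribed, the neuron where the two signals meet is set to AND.

For (B), apply in each stage an independent uniform permutation of the rest zeros of the port layer to the lower ends of the lines leaving that layer. This preserves the law of the net. It moves the selector leaves, but changes neither the ports, nor the rest values, nor any later step of the construction. ∎

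Fix a positive integer $A$, and put $D=10(A+3)$.

**LEMMA 8.** *There are constants $\gamma>0$ and $Q$ for which the following holds with probability $1-O(N^{-2})$, when $J\le N^A$ and $s=\lfloor\gamma M\rfloor$. There are sets $G_j,G_j'\subset V_j$, each of size at least $3M/4$, such that:*

(A) *Each $x\in G_j$, $j<J$, has a set $\Gamma(x)\subset G_{j+1}$ of at most $D$ neighbours, and $|\Gamma(X)|\ge0.9D|X|$ for all $X\subset G_j$ with $|X|\le s$.*

(B) *The same holds backwards, from $G'_{j+1}$ to $G'_j$.*

(C) *Any two sets of size $s$ in $V_j$ and $V_{j+1}$ are joined by an edge.*

*Proof.* Put $C_D=e(2^{11}D)^{A+3}$. Choose $\gamma\le1/(4D)$ with $C_D\gamma^{A+2}\le1/2$. We have

$$\Lambda:=MKQ/N\ge p\eta Q/2 .$$

Since $p$ and $\eta$ do not depend on $Q$ or $K$, we can choose $Q$ so that $\Lambda\ge8/\gamma^2$.

By Lemma 7 (B), two given sets of size $s$ have no edge between them with probability at most $(1-sK/N)^{sQ}\le e^{-2M}$. There are at most $4^M$ pairs. This proves (C).

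Put $G_J=V_J$. Going downwards, let $G_j$ consist of the vertices with at least $D$ edges to $G_{j+1}$. The set $G_{j+1}$ is independent of $H_j$. Suppose it has size at least $3M/4$. The number of edges to it from a given set of $\lceil M/4\rceil$ vertices is hypergeometric, with mean at least $3\Lambda M/16$. It is less than $D\lceil M/4\rceil$ with probability at most $e^{-3\Lambda M/128}$. A union bound over at most $2^M$ sets gives $|G_j|\ge3M/4$ with overwhelming probability.

Let $\Gamma(x)$ consist of the ends of the first $D$ such edges, in the order of the ports of $x$. Condition on which ports meet leaves belonging to $G_{j+1}$. These ports are then matched to those leaves by a uniform injection.

For $X\subset G_j$ of size $a\le s$, expose its $aD$ edges in turn. Each reaches a previously reached vertex with conditional probability at most

$$\frac{aDQ}{3MQ/4-aD}\le\frac{2aD}{M}.$$

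So (A) fails at this stage with probability at most

$$\sum_{a=1}^{s}\binom Ma2^{aD}\Big(\frac{2aD}M\Big)^{aD/10}\le\sum_{a=1}^{s}\big[C_D(a/M)^{A+2}\big]^a=O(M^{-A-2}).$$

Sum over the stages. For (B), start from $G_0'=V_0$ and exchange the roles of ports and leaves. ∎

## 8. Routing.

Assume the conclusions of Lemmas 7 and 8. Put $w=\lfloor s/2\rfloor$ and $h=\lceil\log_2s\rceil$.

**LEMMA 9.** *Let $j'\ge j+3h+2$, and let $X\subset G_j$ and $Y\subset G'_{j'}$ have size $w$. Any layer of two-input AND/OR gates from $X$ to $Y$ can be realized by choosing edges as in Lemma 7 (A), with no edges chosen at $V_{j'}\setminus Y$. The edges are found in polynomial time.*

*Proof.* By Lemma 8 (A) and Hall's theorem, any set of at most $s$ vertices of $G_i$ can be given two private neighbours each in $G_{i+1}$. The gates require $2w\le s$ copies of members of $X$ in all. Doubling as necessary, and then copying, we produce these at distinct vertices of $G_{j'-2h-2}$. Likewise each $y\in Y$ has two private neighbours in $G'_{j'-1}$.

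It remains to join $2w$ prescribed pairs of distinct vertices by disjoint paths through $2h+1$ graphs. We insert the paths one at a time.

For each of the first $h$ graphs we keep a set $C$ of left vertices and a set $W$ of right vertices, both initially empty. We maintain four conditions.

(i) $W$ contains $\Gamma(C)$ and every right vertex already used by a path.

(ii) If $x\notin C$, then $|\Gamma(x)\cap W|\le D/2$.

(iii) Each $x\in C$ owns two vertices of $\Gamma(x)$. These pairs are disjoint, and the pair of an unused $x$ is unused.

(iv) $|W|$ is at most the number of paths plus $D|C|/2$.

A step from $x$ is *admissible* if it goes to a vertex owned by $x$ when $x\in C$, and to $\Gamma(x)\setminus W$ otherwise. From a set $Z$ of at most $s$ unused vertices, admissible steps reach at least

$$2|Z\cap C|+(0.9-0.5)D\,|Z\setminus C|\ge2|Z|$$

vertices, all unused. So the next source reaches at least $s$ vertices in $h$ admissible steps.

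Keep the same structure, reversed, in the last $h$ graphs. Then the next target reaches at least $s$ vertices backwards. Lemma 8 (C) supplies a middle edge and completes the path.

We must restore (i)–(iv) in each graph. Let the new path use the step $x\to y$, and let $W_0$ be the old $W$. Add $y$ to $W$. While some $z\notin C$ violates (ii), add $z$ to $C$ and $\Gamma(z)$ to $W$.

Each such addition brings fewer than $D/2$ new vertices, so (iv) holds throughout. The size of $C$ never reaches $s$, since that would give $0.9Ds\le|W|\le s+Ds/2$.

Every nonempty set $Z$ of newly added left vertices satisfied (ii) with respect to $W_0$. Hence

$$|\Gamma(Z)\setminus(W_0\cup\{y\})|\ge0.4D|Z|-1\ge2|Z| .$$

By Hall's theorem the new members of $C$ can be given disjoint pairs outside $W_0\cup\{y\}$. These vertices are unused and were not previously owned. An old owned vertex can have been entered only from its owner. So (iii) holds as well.

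Every step is a graph search or a bipartite matching. ∎

## 9. Conclusion.

The lemmas combine into the following result.

**THEOREM.** *Let $\pi,\varepsilon,\rho$ satisfy* (1), *and define $\mu,\nu$ by* (3).

(I) *If $\mu<1$, there are $\tau_0,c>0$ such that, for $\tau\le\tau_0$, large $N$ and $L\ge c^{-1}\log N$, the net is forgetful with probability at least $1-1/N$.*

(II) *Suppose that $\mu>1$ and $\pi$ is unate, or more generally that $\nu<1<\mu$. For every $\tau\in(0,1-\rho)$ and $A\ge1$ there is $c>0$ such that, for large $N$ and $c^{-1}\log N\le L\le N^A$, the net is*

$$\big(\lfloor cN\rfloor,\ \lfloor cL/\log N\rfloor\big)\text{-universal}$$

*with probability at least $1-1/N$. With the same probability, a randomized algorithm finds the terminals, and then the setting for any given circuit, in time polynomial in $N$.*

*Proof.* Part (I) is Lemma 3. In (II), Lemma 2 gives $\nu<1$ in the unate case, and we may take $A$ to be an integer.

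A stage with cells of length $R$ has $T=IR+l$ layers. Put $J=\lfloor L/T\rfloor$. If $c$ is small, then $J\ge3h+2>T$. Lengthen $L-JT$ of the cells by one layer, so that the stages fill the net exactly. Apply Lemmas 7 and 8.

Put $d=\lfloor J/(3h+2)\rfloor$. Choose $0=j_0<\dots<j_d=J$ with gaps at least $3h+2$. Each $G_{j_i}\cap G'_{j_i}$ has at least $M/2$ vertices. Choose $w$ of them, taking the first and last of these sets as terminals. Lemmas 9 and 7 (A) realize any $(w,d)$-circuit layer by layer. Here $w$ is proportional to $N$ and $h=O(\log N)$.

The construction uses the random defaults, searches in bounded neighbourhoods, edge counts and Lemma 9. It therefore takes polynomial time. ∎

**COROLLARY 1.** *Let $u(\rho)=\rho$. If $\lambda=1$, or if $\lambda>1$ and $\pi$ is unate, the conclusion of* (II) *holds for every $\varepsilon>0$. If $\lambda<1$, the conclusion of* (I) *holds for all sufficiently small $\varepsilon>0$.*

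*Proof.* Condition (1) holds. If $\lambda\ge1$, then (3) gives $\mu\ge1+\varepsilon$. If $\lambda=1$, it also gives $\nu\le1-\varepsilon$.

Let $\lambda<1$. Since $q_1^*\le\varepsilon$, Lemma 1 applied to $q_t\preceq q_0$ gives

$$q_{t+1}^*\le\varepsilon+(\lambda+2\varepsilon+k^2q_t^*)\,q_t^* .$$

For small $\varepsilon$, induction gives $q_t^*\le3\varepsilon/(1-\lambda)$ for all $t$. Hence $\mu\le\lambda+O(\varepsilon)<1$. ∎

For example, three-input majority neurons at $\rho=1/2$ have $\lambda=3/2$. Any positive fraction of adjustable neurons overcomes the degeneration observed in [7].

**COROLLARY 2.** *Let each neuron be a fixed two-input AND, a fixed two-input OR, or adjustable, with probabilities $\alpha,\beta,\varepsilon$. Let $0<\rho<\rho+\tau<1$. If $\varepsilon>|\alpha-\beta|$, the conclusion of* (II) *holds. If $\varepsilon<|\alpha-\beta|$, the net is forgetful with probability at least $1-1/N$ once $N$ is large and $L$ exceeds a constant times $\log N$.*

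*Proof.* Here $(1-\varepsilon)(u(\rho)-\rho)=(\beta-\alpha)\rho(1-\rho)$, so (1) says that $\varepsilon>|\alpha-\beta|$. In that case

$$\mu\ge2\alpha\rho+2\beta(1-\rho)+2\varepsilon\ge1+\varepsilon-|\alpha-\beta|>1 .$$

The converse is the saturation of unbalanced nets described in [12]. Suppose $\zeta=\alpha-\beta-\varepsilon>0$. All values are largest when the sensory points are 1 and all adjustable neurons are OR. A fraction $x$ of ones then gives mean fraction $x-\zeta x(1-x)$ in the next layer.

With overwhelming probability at each step, the fraction stays at most $\rho+\tau$. While it does, its mean contracts by a factor at most $1-\zeta(1-\rho-\tau)$. So after $O(\log N)$ layers all values are 0 under every setting, with probability at least $1-1/N$. The case $\beta-\alpha>\varepsilon$ is dual. ∎

Among these mixtures, Horibe's equal proportions are thus the only ones for which arbitrarily little adjustment suffices.

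**COROLLARY 3.** *Assume the hypotheses of* (II), *and present each $n$-bit pattern together with its negation. For large $n$ there are $N,L$ with $NL=O(2^n)$ such that, with probability at least $1-1/N$, the net can be set to compute any function $F:\{0,1\}^n\to\{0,1\}$ at one fixed output neuron, all other outputs being constant. In particular, for any two category distributions and prior probabilities, some setting makes the decision method of* [7], *with exact single-neuron probabilities, attain the Bayes error.*

*Proof.* We use a layered form of Shannon's decomposition [17]. Split the pattern as $(a,b,y)$, where $a$ has $\lceil n/2\rceil$ bits and $y$ has $\lfloor\log_2(n/2)\rfloor$ bits. There are at most $2^{n/2}$ functions of $y$, and $b$ has $O(2^{n/2}/n)$ values.

In width $O(2^{n/2})$ and depth $O(n)$, compute all functions of $y$ and all indicators $[a=a_0]$ and $[b=b_0]$. Carry them along. Keep a register $z_{a_0}$, initially 0, for each $a_0$. For each $b_0$ in turn, two layers perform all the replacements

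$$z_{a_0}\leftarrow z_{a_0}\vee\big([b=b_0]\wedge F(a_0,b_0,y)\big).$$

Finally, $O(n)$ layers form $F=\bigvee_{a_0}([a=a_0]\wedge z_{a_0})$. Make the other outputs 0. This circuit has width $O(2^{n/2})$ and depth $O(2^{n/2}/n)$. So (II) applies with $N$ and $L$ both of order $2^{n/2}$.

Take $F$ to be the Bayes rule. Since at most one output varies, the outputs are exactly independent under each category, and the product formula of [7] is exact. The resulting decision is the best one based on $F$, so it has the Bayes error. ∎

A device with fixed terminals and $m$ binary adjustments computes at most $2^m$ functions. It therefore needs $m\ge2^n$ to compute them all, however it is wired. Thus Corollary 3 is optimal up to a constant factor, and $\log N$ in (II) cannot be replaced by a function of smaller order.

The theorem does not decide the case $\mu=1$, nor the case $\nu\ge1$, which can occur only for gates that are not unate. The constant $c$ depends on $\varepsilon$, and our proof makes it very small. The algorithm starts from a given circuit, and we make no claim about learning efficiently from samples or about malfunctioning neurons.
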